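# The Largest Radius of Convergence for Nonlinear Least Squares under Center and Radius Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear least squares problem in $n$ unknowns. Suppose that its Jacobian has full column rank at a stationary point $x^*$ and satisfies center and radius Lipschitz conditions, with nondecreasing averages $L_0\le L$, on the ball of radius $r$ about $x^*$. We ask for which $r$ some method can find $x^*$ efficiently from every point of this ball. The answer is a threshold $r^*$, given by a variational problem for plane curves. For $r<r^*$, an inexact Gauss-Newton-like method converges linearly, with a factor independent of the dimensions and of the norm of the Jacobian. For $r>r^*$, every algorithm needs exponentially many evaluations in $n$ in the worst case, even if it is randomized and uses derivatives of all orders.

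For zero residual, $\|F'(x^*)^\dagger\|\le\beta$ and a Jacobian that is $L$-Lipschitz on the ball, the threshold is $1/(\beta L)$, while the Gauss-Newton radius is $2/(3\beta L)$. For zero residual and a constant center Lipschitz condition alone, it is $2/(\sqrt5\,\beta L_0)$. If this last condition holds on the whole space, the threshold is unchanged for overdetermined systems but rises to $1/(\beta L_0)$ for square systems, where a derivative-free rank-one method reaches it.

**AMS Subject Classification.** 65H10, 65K05, 65Y20, 90C30.

**Keywords.** Nonlinear least squares, inexact Gauss-Newton-like method, center Lipschitz condition, restricted convergence domains, optimal radius of convergence, oracle complexity.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge n$, be continuously differentiable, and let $x^*$ be a stationary point of the problem

$$\min\ \tfrac12\|F(x)\|^2. \tag{1.1}$$

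The inexact Gauss-Newton-like method (IGNLM) with scaled residual control [4, 15] sets $x_{k+1}=x_k+\Delta_k$, where

$$B_k\Delta_k=-F'(x_k)^TF(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kF'(x_k)^TF(x_k)\| \tag{1.2}$$

and $B_k,P_k$ are invertible. Its local theory assumes Lipschitz-type conditions on a ball about $x^*$ and concludes convergence from every point of that ball. The aim is to make the ball as large as possible.

Let $\|F'(x^*)^\dagger\|\le\beta$ and $\|F(x^*)\|\le c$. For Newton's method and an $L$-Lipschitz derivative, the sharp radius is $2/(3\beta L)$ [18, 19]. Wang [20] extended this to Lipschitz conditions with an average. Gauss-Newton methods, exact and inexact, were treated by Chen [4], by Ferreira, Gonçalves and Oliveira [6, 7], and by Gonçalves [8]. Argyros and George [1], whose paper is our starting point, distinguish a center Lipschitz average $L_0$ from a radius Lipschitz average $L$, and require the latter only on a restricted domain. For constant averages and exact Gauss-Newton steps, their radius is

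$$\frac{2(1-\sqrt2\,c\beta^2L_0)}{\beta(L+2L_0)}. \tag{1.3}$$

The optimality statements in this literature concern a given iteration, typically through an example on which it cycles. They leave open how large a ball the hypotheses themselves allow. Lower bounds for a wide class of Gauss-Newton-type methods were recently proved by Yudin and Gasnikov [21]. Those bounds count linearizations under global assumptions and do not concern the radius of convergence.

We determine the largest radius over all algorithms. It is the number $r^*$ defined in (2.5).

* For $r<r^*$, method (1.2) with a suitable Levenberg-Marquardt matrix [13, 14] converges on the whole ball (Theorem 3.1).
* For $r>r^*$, with the hypotheses imposed on the ball of radius $r$, no algorithm can guarantee even to halve the initial error with fewer than exponentially many evaluations in $n$ (Theorem 3.2).

Thus no method of polynomial cost can enlarge the ball further under these hypotheses. Section 4 evaluates $r^*$ in the main cases. For a constant center condition, it also finds the threshold when the condition holds on all of $\mathbb R^n$. For zero residual and constant averages, the radii are as follows, in units of $1/(\beta L_0)$.

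| Hypothesis on $F'$ | Standard Gauss-Newton radius | Threshold for all algorithms |
|---|---|---|
| Lipschitz on the ball, $L=L_0$, $m\ge n$ | $2/3$ | $1$ |
| center Lipschitz on the ball, $m\ge n$ | $2/5$ | $2/\sqrt5$ |
| center Lipschitz on $\mathbb R^n$, $m>n$ | $2/5$ | $2/\sqrt5$ |
| center Lipschitz on $\mathbb R^n$, $m=n$ | $2/5$ | $1$ |

Several of our tools are borrowed. Monotone decrease of the Levenberg-Marquardt error was exploited, under other hypotheses, by Hanke [10]. Hiding the solution in a small spherical cap is a standard device of oracle complexity [16], and exponential lower bounds for general fixed point problems are known [11]. What is new, to our knowledge, is that upper and lower bounds of these two kinds meet at a single radius.

Section 2 defines $r^*$ and proves three lemmas. Section 3 contains the two main theorems. Section 4 treats special cases and an example, and Section 5 concludes.

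## 2 Auxiliary Results

Norms are Euclidean or spectral, $\overline U(x,r)$ is a closed ball, and $\mathbf e_1,\mathbf e_2,\dots$ are the coordinate vectors. Fix $\beta>0$, $c\ge0$ and positive nondecreasing functions $L_0\le L$ on $(0,\infty)$. We allow $L\equiv\infty$, in which case conditions involving $L$ are void. Put

$$\ell(t)=\int_0^tL_0(u)\,du,\qquad h(t)=\int_0^t\ell(u)\,du\le\tfrac12t\,\ell(t).$$

Define $\bar r$ by $\beta\ell(\bar r)=1$. This is the limiting radius of the restricted domain in [1].

For $0<R\le\infty$, let $\mathcal F(R)$ consist of the pairs $(F,x^*)$ with $F\in C^1(\mathbb R^n,\mathbb R^m)$ such that $F'(x^*)$ has rank $n$,

$$F'(x^*)^TF(x^*)=0,\qquad\|F'(x^*)^\dagger\|\le\beta,\qquad\|F(x^*)\|\le c, \tag{2.1}$$

and, whenever $s=\|x-x^*\|\le R$ and $0\le\theta\le1$,

$$\|F'(x)-F'(x^*)\|\le\ell(s),\qquad \|F'(x)-F'(x^*+\theta(x-x^*))\|\le\int_{\theta s}^sL(u)\,du. \tag{2.2}$$

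These are the center and radius Lipschitz conditions. If $m=n$, then (2.1) forces $F(x^*)=0$, and **we always take $c=0$ in that case**.

An *algorithm* knows $x_0$ and the parameters of the class. It chooses points one after another, possibly at random. At each point it receives any information determined by the germ of $F$ there, such as the value and all existing derivatives. Its output counts as one of the points.

**DEFINITION 2.1.** A radius $r$ is *intractable* for a class if there are $a>0$ and $s\in(0,r]$, independent of $m$ and $n$, with the following property. For every $n\ge3$, every algorithm and every $N$, the class contains a problem with $\|x_0-x^*\|=s$ on which, with probability at least $1-N\exp(-an)$, none of the first $N$ points lies in $\overline U(x^*,s/2)$.

We now define the threshold. A continuous path $V=(\varphi,\psi):[0,s]\to\mathbb R^2$ is *admissible* if $V(0)$ is a unit vector with nonnegative coordinates, $\psi(s)=0$, and

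$$\|V(t)-V(0)\|\le\beta\ell(t),\qquad\|V(t)-V(t')\|\le\beta\int_{t'}^tL(u)\,du\qquad(0\le t'\le t\le s). \tag{2.3}$$

Its *cost* is

$$\Phi(V)=\frac1s\Big(\int_0^s\varphi(t)\,dt-\beta c\,\psi(0)\Big). \tag{2.4}$$

Let $D(s)$ be the infimum of the costs of admissible paths on $[0,s]$, and set

$$r^*=\sup\{s>0:D(s)>0\},\qquad\sup\emptyset=0. \tag{2.5}$$

One should think of $V$ as the velocity of the residual along a ray from $x^*$, in a frame whose first axis is the final tangent. Positive cost means that the norm of the residual is still increasing at the end of the ray.

Replacing $F$ by $\beta F$ replaces $(\beta,c,L_0,L)$ by $(1,\beta c,\beta L_0,\beta L)$ and does not change $D$. **In all proofs we therefore take $\beta=1$.**

**LEMMA 2.2.** (i) *Let $V$ be admissible on $[0,s]$, let $\theta\ge1$, and put $\omega=(1+(\theta^2-1)\psi(0)^2)^{1/2}$. Then*

$$\widetilde V(t)=\omega^{-1}\big(\varphi(t/\theta),\ \theta\psi(t/\theta)\big)$$

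*is admissible on $[0,\theta s]$. It satisfies (2.3) with the right sides divided by $\omega$, and $\Phi(\widetilde V)=\Phi(V)/\omega$.*

(ii) *We have $r^*\le\bar r$ and $D(\bar r)\le0$. If $0<s\le r<r^*$, then*

$$1\ge D(s)\ge D(r)>0\qquad\text{and}\qquad c\beta^2\ell(s)<s.$$

*Proof.* (i) The endpoint conditions are immediate. Since $L$ is nondecreasing,

$$\|\widetilde V(t)-\widetilde V(t')\|\le\frac\theta\omega\int_{t'/\theta}^{t/\theta}L\le\frac1\omega\int_{t'}^tL.$$

The same computation applies to $L_0$ with $t'=0$. Both terms in the bracket in (2.4) are multiplied by $\theta/\omega$, and the length is multiplied by $\theta$.

(ii) Since $\omega\ge1$, part (i) shows that $D(r)>0$ implies $D(s)\ge D(r)$ for all $s\le r$. In particular $D>0$ on $(0,r^*)$. For $s\le\bar r$, the path $\big(\sqrt{1-\ell(s)^2},\ \ell(s)-\ell(t)\big)$ is admissible because $L_0\le L$. Hence

$$D(s)\le\sqrt{1-\ell(s)^2}-c\,\ell(s)/s,$$

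and the remaining claims follow. ∎

Beyond $r^*$ there is a curve with a second stationary point and with slack in both Lipschitz conditions.

**LEMMA 2.3.** *Let $\beta=1$ and $r>r^*$. There are $\kappa<1$, $\sigma>0$ and a $C^\infty$ curve $\gamma:\mathbb R\to\mathbb R^2$ whose velocity $V=\gamma'$ is constant on $(-\infty,\sigma]$ and on $[r-\sigma,\infty)$, such that*

$$\|V(0)\|=1,\qquad\|\gamma(0)\|\le c,\qquad\gamma(0)\perp V(0),\qquad\gamma(r)\perp V(r),$$

$$\|V(t)-V(0)\|\le\kappa\ell(t),\qquad\|V'(t)\|\le\kappa L(t)\qquad(t>0). \tag{2.6}$$

*Proof.* By Lemma 2.2 there is $s_1\in(0,r)$ with $s_1\le\bar r$ and $D(s_1)\le0$. Let $0<\eta\le1/4$ and $0<\sigma\le(r-s_1)/6$. Take an admissible path on $[0,s_1]$ of cost at most $\eta$. Since $\varphi(t)\ge1-\psi(0)-\ell(t)$ and $h(s_1)\le s_1/2$, we have

$$\tfrac14\ge\tfrac12-(1+c/s_1)\psi(0).$$

Thus $\psi(0)$ has a positive lower bound independent of $\eta$.

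Stretch the path to length $r-3\sigma\ge(r+s_1)/2$ by Lemma 2.2. It then satisfies (2.3) with a factor $\kappa_0<1$ that is independent of $\eta$ and $\sigma$. Extend it by constants to $\mathbb R$, and convolve it with a smooth probability density supported in $[\sigma,2\sigma]$. The result is an average of delayed copies of the path. Since $\ell$ and $L$ are nondecreasing, it satisfies (2.6) with $\kappa_0$. We call it $V=(\varphi,\psi)$ again. It is constant on the two required intervals, $\psi(r)=0$, and

$$\int_0^r\varphi-c\psi(0)\le\eta r+3\sigma(1+\ell(r)).$$

Fix, independently of $\eta$ and $\sigma$, a smooth nonzero function $p\ge0$ supported in $[r/3,2r/3]$, with $p\le\frac12(1-\kappa_0)\ell$ and $|p'|\le\frac12(1-\kappa_0)L$. Replace $\varphi$ by $\varphi-p$. Then (2.6) holds with $\kappa=(1+\kappa_0)/2$, and for small $\eta$ and $\sigma$ we have $\int_0^r\varphi\le c\psi(0)$.

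If this integral is negative, replace $\varphi$ by the convex combination of $\varphi$ and the constant $\varphi(0)$ whose integral is zero. This preserves (2.6). Now $\int_0^r\varphi=c'\psi(0)$ for some $c'\in[0,c]$. Set

$$\gamma(t)=c'\big(-\psi(0),\varphi(0)\big)+\int_0^tV.$$

The first coordinate of $\gamma(r)$ and the second coordinate of $V(r)$ vanish, so all the claims hold. ∎

For the lower bounds we put $x_0=0$. Call $(F,x^*)$ *concealed*, with positive parameters $(s,\delta,R)$, if $x^*=-s\mathbf e_1$ and, outside the closed set

$$Z=\{x:\|x\|\le R,\ \langle x,\mathbf e_1\rangle\le-\delta\},$$

the map $F$ coincides with a map of the form

$$F_0(x)=f+\zeta(\|x\|)Ax,\qquad A^TA=\varepsilon^2I,\qquad A^Tf\in\mathbb R\,\mathbf e_2. \tag{2.7}$$

Here $\zeta$ is a scalar function and $\varepsilon\ge0$.

**LEMMA 2.4.** (i) *Suppose that a class is invariant under rigid motions of $\mathbb R^n$ and orthogonal maps of $\mathbb R^m$. If it contains concealed problems with the same parameters $(s,\delta,R)$ in all dimensions, then every $r\ge s$ is intractable for it.*

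(ii) *Let $x^*=-r\mathbf e_1$. Let $\widetilde F\in C^1$ equal $f+Ax$ on $\overline U(0,\delta_0)$, with $f$ and $A$ as in (2.7). Then $\widetilde F$ agrees near $\overline U(x^*,r)$ with a concealed $C^1$ map whose parameters depend only on $r$ and $\delta_0$.*

*Proof.* (i) Enlarging $Z$, we may assume that $\delta\le s/2$ and $R\ge2s$, so that $\overline U(x^*,s/2)\subset Z$.

Let $Q$ be orthogonal with $Q\mathbf e_2=\mathbf e_2$. The matrices $[A,f]$ and $[AQ,f]$ have the same Gram matrix. Hence some orthogonal $Q'$ satisfies $Q'A=AQ$ and $Q'f=f$. The problem $F_Q(x)=Q'F(Q^Tx)$, with solution $Qx^*$, belongs to the class and equals $F_0$ outside $QZ$.

Run the algorithm on $F_0$, and choose $Q$ independently and uniformly. Then $Q\mathbf e_1$ is uniform on the unit sphere of $\mathbf e_2^\perp$. A cap $\{u:u_1\ge t\}$ of the unit sphere in $\mathbb R^d$, $0\le t<1$, has normalized measure at most $\exp(-dt^2/2)$ [2, Lemma 2.2]. So the probability that one of the first $N$ points lies in $QZ$ is at most

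$$N\exp\big(-(n-1)\delta^2/(2R^2)\big).$$

By Fubini's theorem, this bound holds for some fixed $Q$. The runs on $F_0$ and $F_Q$ coincide until a point enters $QZ$, which proves (i).

(ii) Let $\zeta$ be a smooth cutoff equal to $1$ on $[0,\delta_0]$ and to $0$ on $[2\delta_0,\infty)$, and define $F_0$ by (2.7). Choose $\delta\in(0,r/2]$ with $4r\delta+\delta^2\le\delta_0^2$. Let $\zeta_1$ be a smooth cutoff equal to $1$ near $\overline U(x^*,r)$ and supported in $\overline U(x^*,r+\delta)$. Put

$$F=\zeta_1\widetilde F+(1-\zeta_1)F_0,\qquad R=3r.$$

If $x\notin Z$ and $\zeta_1(x)\ne0$, then $\langle x,\mathbf e_1\rangle>-\delta$, and so

$$\|x\|^2=\|x-x^*\|^2-r^2-2r\langle x,\mathbf e_1\rangle\le\delta_0^2.$$

At such points $\widetilde F=F_0$. Therefore $F=F_0$ outside $Z$. ∎

## 3 Local convergence analysis

We first show that IGNLM reaches every radius below $r^*$.

**THEOREM 3.1.** *Let $0<r<r^*$ and $(F,x^*)\in\mathcal F(r)$. Choose*

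$$0<\mu\le D(r)(1-\beta\ell(r)),\qquad\lambda\ge528/\mu.$$

*In (1.2), let*

$$B_k=F'(x_k)^TF'(x_k)+\lambda\beta^{-2}I,\qquad\theta_k\operatorname{cond}(P_kB_k)\le\tfrac12\sqrt{\mu/\lambda}.$$

*Then, for every $x_0\in\overline U(x^*,r)$, the iterates remain in that ball and*

$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac\mu{2\lambda}\Big)\|x_k-x^*\|^2. \tag{3.1}$$

*Proof.* It suffices to treat one step from a point $x=x^*+e$ with $0<s=\|e\|\le r$. Write

$$w=F(x^*),\quad J=F'(x^*),\quad A=F'(x),\quad E=A-J,\quad b=F(x)-w-Je.$$

By (2.2) and Lemma 2.2,

$$\|E\|\le\ell(r)<1,\qquad c\|E\|\le s,\qquad\|b-Ee\|\le\tfrac32s,\qquad\mu\le1. \tag{3.2}$$

*Step 1: an angle estimate.* We claim that for every $a$ in the range of $J$ with $\|a\|\ge s$,

$$\langle w+a+b,\ a+Ee\rangle\ge\mu s^2. \tag{3.3}$$

Consider the path in $\mathbb R^m$ given by

$$V_0(t)=\frac{a+\big(F'(x^*+te/s)-J\big)e}{\|a\|},\qquad0\le t\le s.$$

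It satisfies (2.3), because $\|e\|\le\|a\|$. Its endpoint is $(a+Ee)/\|a\|$ and its mean is $(a+b)/\|a\|$.

Let $\tau$ be the unit vector along $a+Ee$. Since $\|Ee\|<\|a\|$, we can write $a/\|a\|=\varphi_0\tau+\psi_0\tau'$ with $\varphi_0>0$ and $\psi_0\ge0$. Here $\tau'$ is a unit vector orthogonal to $\tau$, or $\tau'=0$ if $\psi_0=0$. The plane path $(\langle V_0,\tau\rangle,\langle V_0,\tau'\rangle)$ is admissible, so its cost is at least $D(s)\ge D(r)$. Thus

$$\langle a+b,\tau\rangle\ge\|a\|\big(D(r)+c\psi_0/s\big)\ge sD(r)+c\psi_0.$$

Since $w\perp a$, we have $|\langle w,\tau\rangle|\le c\psi_0$. Hence $\langle w+a+b,\tau\rangle\ge sD(r)$. Multiplying by $\|a+Ee\|\ge(1-\ell(r))s$ gives (3.3).

*Step 2: the exact step.* Put

$$d=-(A^TA+\lambda I)^{-1}A^TF(x),\qquad e_+=e+d,\qquad y=F(x)+Ad,\qquad W=Ae_+.$$

Then $\lambda d=-A^Ty$, and therefore

$$\|e_+\|^2+\|d\|^2=s^2+2\langle d,e_+\rangle=s^2-\frac2\lambda\langle y,W\rangle. \tag{3.4}$$

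We show that

$$\langle y,W\rangle\ge\mu s^2-16s\|d\|-4\|d\|^2. \tag{3.5}$$

Note that $y=w+W+(b-Ee)$ and $\langle w,W\rangle=\langle w,Ee_+\rangle$. If $\|W\|\ge3s$, then (3.2) gives

$$\langle y,W\rangle\ge-s(s+\|d\|)+\|W\|\big(\|W\|-\tfrac32s\big)\ge\tfrac72s^2-s\|d\|,$$

which implies (3.5).

Now let $\|W\|\le3s$. Since $\|Je_+\|\ge\|e_+\|\ge s-\|d\|$, there is $a$ in the range of $J$ with $\|a\|\ge s$ and $\|Je_+-a\|\le\|d\|$. Set $\xi=Je_+-a+Ed$. Then

$$y=w+a+b+\xi,\qquad W=a+Ee+\xi,\qquad\|\xi\|\le2\|d\|,\qquad|\langle w,\xi\rangle|\le s\|d\|.$$

Expanding the inner product,

$$\langle y,W\rangle=\langle w+a+b,a+Ee\rangle+\langle w,\xi\rangle+\langle b-Ee,\xi\rangle+2\langle W,\xi\rangle-\|\xi\|^2.$$

By (3.2) and (3.3), this is at least $\mu s^2-(1+3+12)s\|d\|-4\|d\|^2$. So (3.5) holds in both cases.

The right side of (3.5) is at least $\frac12\mu s^2-132\|d\|^2/\mu$. Inserting this in (3.4) and using $\lambda\mu\ge528$, we obtain

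$$\|e_+\|^2+\tfrac12\|d\|^2\le(1-\mu/\lambda)s^2. \tag{3.6}$$

*Step 3: the inexact step.* Let $v=\frac12\sqrt{\mu/\lambda}$. By (1.2),

$$\|\Delta_k-d\|=\|(P_kB_k)^{-1}P_kr_k\|\le\theta_k\|(P_kB_k)^{-1}\|\,\|P_kB_kd\|\le v\|d\|.$$

The Cauchy-Schwarz inequality and (3.6) now give

$$\|e+\Delta_k\|^2\le(1+2v^2)\big(\|e_+\|^2+\tfrac12\|d\|^2\big)\le\Big(1+\frac\mu{2\lambda}\Big)\Big(1-\frac\mu\lambda\Big)s^2.$$

This implies (3.1). ∎

The next theorem shows that no efficient method reaches a radius above $r^*$.

**THEOREM 3.2.** *Every $r>r^*$ is intractable for $\mathcal F(r)$. This holds for $m>n$ with any $c\ge0$, and for $m=n$ with $c=0$.*

*Proof.* Take $\gamma$, $V$, $\kappa$ and $\sigma$ from Lemma 2.3, and put $\varepsilon=\|V(r)\|$. We extend $\gamma$ to a map of $n$ variables whose Jacobian at the second stationary point has all singular values equal to $\varepsilon$. Without this property, a singular vector could reveal the direction of $x^*$.

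*Step 1: the construction.* Since $|\varepsilon-1|\le\|V(r)-V(0)\|$, there is $q\in\mathbb R^2$ with $\|q\|\le1$ such that

$$g(t)=1+\langle V(t)-V(0),q\rangle$$

satisfies $g(r)=\varepsilon$. Regard $\mathbb R^2$ as the first factor of $\mathbb R^m=\mathbb R^2\times\mathbb R^{m-2}$, and let $V^\perp$ be $V$ rotated by a right angle. Define $\Lambda(t):\mathbb R^{n-1}\to\mathbb R^m$ by

$$\Lambda(t)v=\begin{cases}\big(0,\ g(t)v,\ 0,\dots,0\big),&m>n,\\[2pt] \big(v_1V(t)^\perp,\ g(t)v_2,\dots,g(t)v_{n-1}\big),&m=n.\end{cases}$$

Put $\Gamma(t)=\Lambda(t)-\Lambda(0)$. For $0\le\theta\le1$,

$$\big\|[V(t)-V(0),\ \theta\Gamma(t)]\big\|\le\|V(t)-V(0)\|,\qquad\big\|[V'(t),\ \theta\Gamma'(t)]\big\|\le\|V'(t)\|. \tag{3.7}$$

Indeed, each of these matrices has orthogonal columns, none longer than the first.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\eta<1$, let $\chi(u)=\chi_0(\eta\log(u/\eta))$ and $\chi(0)=1$. Then

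$$\chi=1\text{ near }0,\qquad\chi=0\text{ on }[\eta,\infty),\qquad|u\chi'(u)|+|u^2\chi''(u)|\le C\eta. \tag{3.8}$$

Here and below, $C$ denotes constants independent of $\eta$, $m$ and $n$. For $z=(t,v)\in\mathbb R\times\mathbb R^{n-1}$, define

$$\widetilde F(t,v)=\gamma(t)+\Lambda(0)v+\chi(\|v\|)\Gamma(t)v.$$

The columns of $\widetilde F'(0)=[V(0),\Lambda(0)]$ are orthonormal. They are orthogonal to $\widetilde F(0)=\gamma(0)$, which vanishes if $m=n$. Thus (2.1) holds at $z=0$.

*Step 2: the Lipschitz conditions.* Write $\hat v=v/\|v\|$. Then $\widetilde F'(z)-\widetilde F'(0)=E_1+E_2$, where

$$E_1=[V(t)-V(0),\ \chi\Gamma(t)],\qquad E_2=[\chi\Gamma'(t)v,\ \|v\|\chi'\,\Gamma(t)\hat v\hat v^T].$$

Here $\chi$ and $\chi'$ are evaluated at $\|v\|$, and $E_2=0$ if $v=0$. Both matrices vanish for $t\le\sigma$.

Follow a ray $z=u(\omega_1,\omega')$ at unit speed, so that $\hat v$ is constant. Where $t\ge\sigma$, we have $u\ge\sigma$. There, by (3.8), the $u$-derivatives of $\chi(\|v\|)$ and $\|v\|\chi'(\|v\|)$ are bounded by $C\eta/\sigma$. On the support of $\chi$ we also have $\|v\|\le\eta$ and $\|\omega'\|\le\eta/\sigma$. The matrices $\Gamma,\Gamma',\Gamma''$ are bounded independently of the dimensions. Hence

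$$\|E_2\|+\Big\|\frac{dE_2}{du}\Big\|+\Big\|\frac{dE_1}{du}-\omega_1[V'(t),\ \chi\Gamma'(t)]\Big\|\le C\eta.$$

Together with (2.6), (3.7) and $t\le u$, this yields

$$\|E_1+E_2\|\le\kappa\ell(u)+C\eta,\qquad\Big\|\frac d{du}(E_1+E_2)\Big\|\le\kappa L(u)+C\eta.$$

The left sides vanish for $u\le\sigma$. Choose $\eta$ so that $C\eta\le(1-\kappa)\min\{\ell(\sigma),L(\sigma)\}$. Then $\widetilde F$ satisfies (2.2) on every ray.

*Step 3: concealment.* On a ball about $r\mathbf e_1$ whose radius $\delta_0$ is independent of the dimensions,

$$\widetilde F(z)=f+A(z-r\mathbf e_1),\qquad f=\gamma(r),\qquad A=[V(r),\Lambda(r)].$$

We have $A^TA=\varepsilon^2I$. Since $\gamma(r)\perp V(r)$, we have $A^Tf=0$ if $m>n$, and $A^Tf\in\mathbb R\mathbf e_2$ if $m=n$. Pass to the variable $x=z-r\mathbf e_1$. Lemma 2.4(ii) gives concealed problems in $\mathcal F(r)$ with parameters independent of the dimensions, and Lemma 2.4(i) completes the proof. ∎

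**REMARK 3.3.** On these problems the algorithm sees only values of $F_0$, with the probability stated in Definition 2.1. If $m>n$, then $\|F_0(x)\|\ge\|F(x_0)\|$ for all $x$, so it does not even lower the residual. If $m=n$ and $\beta h(r)<r$, then $f\ne0$. Taking $\delta_0$ small gives $\|F_0\|\ge\|f\|/2$, so the algorithm finds no other approximate zero either.

## 4 Applications and Examples

We begin with explicit values of the threshold.

**COROLLARY 4.1.** *Let $L\equiv\infty$. If $c\beta^2L_0(0+)\ge1$, then $r^*=0$. Otherwise $r^*$ is the unique root in $(0,\bar r)$ of*

$$s\sqrt{1-\beta^2\ell(s)^2}=\beta h(s)+c\beta^2\ell(s). \tag{4.1}$$

*For constant $L_0$ and $\rho=c\beta^2L_0<1$, this gives*

$$r^*=\frac{2\big(\sqrt{5-4\rho^2}-\rho\big)}{5\beta L_0}. \tag{4.2}$$

*For every other $L$, these values are lower bounds for $r^*$. If $c=0$, then for all $L_0\le L$,*

$$\frac2{\sqrt5}\,\bar r\le r^*\le\bar r. \tag{4.3}$$

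*Proof.* Let $s\le\bar r$. An admissible path has $\psi(0)\le\ell(s)$ and $\varphi(t)\ge\varphi(0)-\ell(t)$. Hence, for every $L$,

$$D(s)\ge\sqrt{1-\ell(s)^2}-\frac{h(s)+c\,\ell(s)}s.$$

If $L\equiv\infty$, equality holds. To see this, take

$$V(t)=\big(\sqrt{1-\ell(s)^2},\ \ell(s)\big)-\ell(t)\big(\cos\vartheta(t),\sin\vartheta(t)\big),$$

where $\vartheta$ rises continuously from $0$ to $\pi/2$ on an arbitrarily short final interval.

The right side of the bound is continuous and strictly decreasing in $s$. It tends to $1-cL_0(0+)$ at $0$ and is negative at $\bar r$. This proves the claims up to (4.2). Finally, convexity gives $\ell(\theta\bar r)\le\theta$ for $0<\theta\le1$. So for $c=0$ we have $D(\theta\bar r)\ge\sqrt{1-\theta^2}-\theta/2$, which yields (4.3). ∎

By (4.3), at zero residual no radius Lipschitz condition with $L\ge L_0$ can raise the threshold by as much as 12 percent. In contrast, the radius (1.3) tends to zero as $L$ grows with $L_0$ fixed.

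**COROLLARY 4.2.** *Let $c=0$, let $L$ be finite, and put $\ell_1(s)=\int_0^sL$.*

(i) *If $\beta^2(\ell_1(s)^2+2\ell(s)^2)<3$, then $D(s)>0$. In particular, $r^*=\bar r$ when $L=L_0$.*

(ii) *Let $L$ be constant. Consider the problems satisfying (2.1) whose Jacobian is $L$-Lipschitz, in the ordinary sense, on $\overline U(x^*,r)$. If $r<1/(\beta L)$, Theorem 3.1 applies to them with $L_0=L$. If $r>1/(\beta L)$, then $r$ is intractable for them.*

*Proof.* (i) An admissible path is absolutely continuous, with $\varphi'^2+\psi'^2\le L^2$ almost everywhere. Write $\ell_1=\ell_1(s)$. The Cauchy-Schwarz inequality gives $\psi(0)^2\le\ell_1\int_0^s\psi'^2/L$, so

$$\int_0^s\frac{\varphi'^2}L\le\ell_1-\frac{\psi(0)^2}{\ell_1}.$$

Since $L$ is nondecreasing, Chebyshev's integral inequality gives $\int_0^sL(t)(1-t/s)^2dt\le\ell_1/3$. A second application of Cauchy-Schwarz yields

$$\Phi(V)=\varphi(0)+\int_0^s\Big(1-\frac ts\Big)\varphi'(t)\,dt\ge\sqrt{1-\psi(0)^2}-\sqrt{\frac{\ell_1^2-\psi(0)^2}3}.$$

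Under the hypothesis, the right side has a positive minimum over $0\le\psi(0)\le\ell(s)$.

(ii) The first assertion follows from (i). For the second, rescale so that $\beta=L=1<r$. For $x=(t,v)$, let $q(x)=(t^2-\|v\|^2,\ 2tv)$, so that $\|q(x)\|=\|x\|^2$. With $\chi$ from (3.8), define

$$\widetilde F(x)=\frac{(1-\chi(\|x\|))\,q(x)-r^2\mathbf e_1}{2r},$$

and add zero components if $m>n$. At $x^*=-r\mathbf e_1$, the map vanishes and its Jacobian has orthonormal columns.

For a unit vector $\nu$, the quadratic form $\langle\nu,q\rangle$ has Hessian of norm at most $2$. By (3.8), $\widetilde F'$ is therefore Lipschitz with constant $(2+C\eta)/(2r)$, which is at most $1$ for small $\eta$. The map $\widetilde F$ is constant near $0$, so Lemma 2.4 applies with $A=0$. ∎

So far the hypotheses have been imposed only on the ball of starting points, as is usual in local analysis. We now ask whether imposing them everywhere helps, in the case of a constant center condition. For overdetermined problems it does not.

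**THEOREM 4.3.** *Let $m>n$, let $L_0$ be constant, let $L\equiv\infty$, and let $\rho=c\beta^2L_0<1$. Every $r$ larger than (4.2) is intractable for $\mathcal F(\infty)$. This remains true for the subclass in which $x^*$ is the unique global minimizer of $\|F\|$.*

*Proof.* Rescale so that $\beta=L_0=1$ and $c=\rho$. By (4.1), $r^*<\min\{0.9,\ 2\sqrt{1-\rho}\}$. Choose

$$r^*<s_1<s<\min\{r,\ 0.9,\ 2\sqrt{1-\rho}\},\qquad\varepsilon=\sqrt{1-s_1^2}.$$

Since $D(s_1)<0$, we can take $s$ so close to $s_1$ that $s\varepsilon-s_1^2/2<\rho s_1$. Let

$$V(t)=(\varphi(t),\psi(t))=(\varepsilon,s_1)-\min\{\max\{t,0\},s_1\}\big(\cos\vartheta(t),\sin\vartheta(t)\big),$$

where $\vartheta:\mathbb R\to[0,\pi/2]$ is continuous and equals $\pi/2$ for $t\ge s_1$. As $\vartheta$ varies, $\int_0^s\varphi$ takes every value in $(s\varepsilon-s_1^2/2,\ s\varepsilon]$. So we can arrange that it equals $c's_1$ with $0\le c'\le\rho$. Put $\gamma(t)=c'(-s_1,\varepsilon)+\int_0^tV$. Then $\gamma(0)\perp V(0)$ and $\gamma(s)\perp V(s)=(\varepsilon,0)$.

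Since $s_1<0.9$, we have $(1-\varepsilon)/s_1<1/\sqrt2$. Hence there is a nonincreasing $C^1$ function $g$ with $g=1$ for $t\le0$, $g=\varepsilon$ for $t\ge s_1$, and $|g'|\le1/\sqrt2$. For $z=(t,v)$, define

$$\widetilde F(z)=\big(\gamma(t),\ g(t)v\big),\qquad F_0(z)=\big(\gamma(s)+(t-s)V(s),\ \varepsilon v\big),$$

adding zero components if necessary. These maps agree for $t\ge s_1$, and $\widetilde F$ satisfies (2.1) at $0$. For $z'=(t',v')$,

$$\|(\widetilde F'(z)-\widetilde F'(0))z'\|^2\le t^2t'^2+\tfrac12\big(|t'|\,\|v\|+|t|\,\|v'\|\big)^2\le\|z\|^2\|z'\|^2.$$

Thus $\widetilde F$ satisfies the center condition everywhere.

Let $\zeta$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set

$$F=F_0+\zeta(\|z\|/R)(\widetilde F-F_0). \tag{4.4}$$

For $\|z\|\ge1$ we have $\|\widetilde F(z)-F_0(z)\|\le C\|z\|$ and $\|\widetilde F'(z)\|\le C+\|z\|\max|g'|$. It follows that, for $\|z\|\ge R\ge1$,

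$$\|F'(z)-F'(0)\|\le C+\|z\|\max|g'|,$$

with $C$ independent of $R$ and of the dimensions. Since $\max|g'|<1$, a large $R$ gives $(F,0)\in\mathcal F(\infty)$. In the variable $x=z-s\mathbf e_1$ this problem is concealed, so Lemma 2.4(i) applies.

It remains to check that $0$ is the unique global minimizer. For $0<t\le s$,

$$\|\gamma(t)\|\ge\sqrt{c'^2+t^2}-t^2/2>c',$$

because $t<2\sqrt{1-c'}$. Also $\|\gamma(t)\|>c'$ for $t<0$, and $\|\gamma(t)\|\ge\|\gamma(s)\|$ for $t>s$. Hence $\|\widetilde F(z)\|>c'$ for $z\ne0$. The first coordinate of $F$ is $\varepsilon t+O(1)$, uniformly in $R$, and its $v$-block is $v$ times a factor at least $\varepsilon$. So $\|F(z)\|\ge\varepsilon\|z\|-C>c'$ for $\|z\|\ge R$, once $R$ is large. ∎

For square systems the answer is different, and a different method is needed. Start with the zero matrix $M_0\in\mathbb R^{n\times(n+1)}$. For $k=0,1,\dots$, choose any unit vector $z_k=(\xi_k,\tau_k)\in\mathbb R^n\times[0,\infty)$ with $M_kz_k=0$, and set

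$$y_k=x_0+\bar r\,\frac{\xi_k}{\max\{\tau_k,\|\xi_k\|\}},\qquad M_{k+1}=M_k+F(y_k)z_k^T. \tag{4.5}$$

Such a vector exists because $M_k$ has more columns than rows. This is where $m=n$ is used.

The update resembles Broyden's [3], written in homogeneous coordinates. Its analysis below follows the perceptron argument [17]. Querying a zero of the current model is related to the fixed point device in [9]. Online learning of Jacobians was used for monotone equations in [12].

**THEOREM 4.4.** *Let $m=n$, let $L_0$ be constant and let $L\equiv\infty$, so that $\bar r=1/(\beta L_0)$.*

(i) *If $(F,x^*)\in\mathcal F(2\bar r)$ and $\|x_0-x^*\|\le r<\bar r$, then method (4.5) converges to $x^*$, and*

$$\sum_{k=0}^\infty\|y_k-x^*\|^2\le\frac{128(n+1)\,\bar r^2}{(1-r/\bar r)^2}. \tag{4.6}$$

*If $K\ge1152(n+1)/(1-r/\bar r)^2$, Newton's method converges quadratically to $x^*$ from the mean of $y_0,\dots,y_{K-1}$.*

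(ii) *Every $r>\bar r$ is intractable for $\mathcal F(\infty)$.*

*Proof.* Rescale so that $\beta=L_0=\bar r=1$.

(i) Let $x_0=0$, $s=\|x^*\|<1$ and $G=F'(x^*)^{-1}F$. Consider one step and omit its index. Put $e=y-x^*$ and $\nu=\max\{\tau,\|\xi\|\}\ge1/\sqrt2$. Since $\|y\|\le1$, we have $\|e\|\le1+s<2$. The center condition gives $\|G(y)-e\|\le\frac12\|e\|^2$. Consequently

$$\|G(y)\|\le2\|e\|,\qquad\langle G(y),e\rangle\ge\tfrac12(1-s)\|e\|^2.$$

If $\nu>\tau$, then $\|y\|=1$, and

$$\langle G(y),y\rangle\ge\langle e,y\rangle-\tfrac12\|e\|^2=\tfrac12(1-s^2)\ge\tfrac14(1-s)\|e\|^2.$$

Let $T=[I,-x^*]$. Then $Tz=\tau e+(\nu-\tau)y$, so in all cases

$$\langle G(y),Tz\rangle\ge\frac{1-s}{4\sqrt2}\|e\|^2. \tag{4.7}$$

Put $H_k=F'(x^*)^{-1}M_k$ and $S_K=\sum_{k<K}\|y_k-x^*\|^2$. Since $H_kz_k=0$, the Frobenius norms satisfy

$$\|H_{k+1}\|_F^2=\|H_k\|_F^2+\|G(y_k)\|^2.$$

Hence $\|H_K\|_F^2\le4S_K$. Summing (4.7), we get

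$$\frac{1-s}{4\sqrt2}\,S_K\le\langle H_K,T\rangle_F\le2\sqrt{S_K}\,\sqrt{n+1},$$

which proves (4.6).

By convexity, the stated mean lies within $1/3$ of $x^*$. Under the center condition, Newton's method maps an error of norm $u<1$ to one of norm at most $3u^2/(2(1-u))$. It therefore converges quadratically when $u<2/5$.

(ii) Choose $1<s_1<s_2<r$. Take a scalar $C^1$ function $\gamma$ with $\gamma(0)=0$ and $0\le\gamma'\le1$, such that $\gamma'=1$ for $t\le s_1$ and $\gamma'=0$ for $t\ge s_2$. Take a $C^1$ function $g$ with $g=1$ for $t\le0$, $g=0$ for $t\ge s_1$, and $\max|g'|<1$. Let $\widetilde F(t,v)=(\gamma(t),g(t)v)$. For $t\le s_1$,

$$\|(\widetilde F'(z)-I)z'\|\le|t'|\,\|v\|+|t|\,\|v'\|\le\|z\|\,\|z'\|.$$

For $t\ge s_1$, we have $\|\widetilde F'(z)-I\|\le1<\|z\|$. So the center condition holds everywhere.

For $t\ge s_2$, the map $\widetilde F$ equals a constant $F_0$. Apply the cutoff (4.4) as before, and pass to the variable $x=z-r\mathbf e_1$. The result is a concealed problem in $\mathcal F(\infty)$, and Lemma 2.4(i) applies. ∎

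**REMARK 4.5.** The numerator of (4.2) is concave in $\rho$, so for constant averages $r^*\ge2(1-\rho)/(\sqrt5\,\beta L_0)$. Whenever (1.3) is positive, $r^*$ therefore exceeds it by a factor of at least

$$\frac{L+2L_0}{\sqrt5\,L_0}\ge\frac3{\sqrt5}.$$

The ratio is unbounded as $L/L_0\to\infty$ or $\rho\to1/\sqrt2$. For smooth problems, it is classical that $\rho<1$ gives Gauss-Newton convergence in some neighborhood of $x^*$ [5, Section 10.2].

**EXAMPLE 4.6.** Example 4.5 of [1] is

$$F(x,y,z)=\Big(\mathrm e^x-1,\ \frac{\mathrm e-1}2y^2+y,\ z\Big)^T,\qquad x^*=0.$$

Its constants on $\overline U(0,\bar r)$ are $\beta=1$, $c=0$, $L_0=\mathrm e-1$ and $L=\mathrm e^{1/L_0}$. Formula (1.3) gives the radius $0.382\ldots$. Corollary 4.2(i) and Lemma 2.2 give

$$0.573<\sqrt{\frac3{L^2+2L_0^2}}\le r^*\le\frac1{L_0}<0.582.$$

So the same constants guarantee convergence of the method in Theorem 3.1 on a ball whose radius is about 50 percent larger. No method of polynomial cost can have radius $0.582$ on the whole class of problems that have these constants on that ball.

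## 5 Conclusions

When center and radius Lipschitz conditions with nondecreasing averages are imposed on the ball of starting points, the number $r^*$ separates two regimes. Below it, an inexact Gauss-Newton-like method converges at a rate independent of the dimension. Above it, every algorithm has exponential worst-case cost. For a constant center condition alone, restricting the hypothesis to that ball costs nothing when $m>n$, but it lowers the threshold by the factor $2/\sqrt5$ when $m=n$.

We have not treated the threshold radii themselves, and we have not optimized the numerical constants in Theorems 3.1 and 4.4. It remains open what the threshold is when the Jacobian is Lipschitz on all of $\mathbb R^n$. For zero residual, Corollary 4.2 shows that it is at least $1/(\beta L)$.
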